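\documentclass[12pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Alternating Observation of Rough Strings]{Alternating Observation of Rough Strings\\ and the H\"older Exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string of travel time $\pi$ is observed at its endpoints during finitely many time intervals. For the homogeneous string, Agresti, Andreucci and Loreti showed that exact observability is equivalent to a covering condition on the positions of these intervals. We ask whether there are strings for which only their total length matters. We prove that there are densities of class $C^{1/2}$, arbitrarily close to a constant, for which exact observability holds whenever the total length exceeds $2\pi$. The bound $2\pi$ cannot be lowered. The exponent is sharp: if the density has modulus of continuity $o(h^{1/2})$, the covering condition remains necessary. Among positive densities of bounded variation, those for which every total length above $2\pi$ suffices form a dense $G_\delta$ set.
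\end{abstract}

\maketitle

\section{Introduction and formulation of the main results}

We consider the inhomogeneous string
\begin{equation}\label{wave}
\begin{aligned}
a(x)u_{tt}-(a(x)u_x)_x&=0, &&(x,t)\in(0,\pi)\times\R,\\
u(0,t)=u(\pi,t)&=0, &&t\in\R,
\end{aligned}
\end{equation}
with conserved energy $E_0=\frac12\int_0^\pi a(|u_t|^2+|u_x|^2)\,dx$. The impedance is written as $a=e^{2b}$, where $b$ is real and either continuous on $[0,\pi]$ or of bounded variation. We speak of \emph{the string $b$}. Problem \eqref{wave} is the equation $\rho(y)u_{tt}=u_{yy}$ in the travel time coordinate $dx=\sqrt\rho\,dy$, with $a=\sqrt\rho$ and $u_y=au_x$. This change of variable is bi-Lipschitz, so $b$ is H\"older continuous or of bounded variation exactly when $\rho$ is.

A \emph{schedule} is a pair $\F=(F_0,F_\pi)$ of finite unions of bounded open intervals, which are the times at which the two endpoints are observed. The two sets may overlap, and either may be empty. The total observation time is $|\F|=|F_0|+|F_\pi|$.

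\begin{definition}
The string is \emph{$\F$-observable} if there is $c>0$ such that
\begin{equation}\label{obs}
\int_{F_0}|(au_x)(0,t)|^2dt+\int_{F_\pi}|(au_x)(\pi,t)|^2dt\ge cE_0
\end{equation}
for every finite sum $u$ of normal modes. It is \emph{universal} if it is $\F$-observable for every schedule with $|\F|>2\pi$. The constant $c$ may depend on $\F$.
\end{definition}

Agresti, Andreucci and Loreti \cite[Theorem 1.3, Remark 1.6]{AAL} proved that the homogeneous string $b=0$ is $\F$-observable if and only if
\begin{equation}\label{cover}
F_0\cup(F_\pi-\pi)\ \text{ has full measure modulo }2\pi .
\end{equation}
Thus $|\F|\ge2\pi$ is necessary, but no amount of time is sufficient if it is badly placed. For instance, exchanging the endpoints at the constant rate $T_0=\pi/(2n+1)$ never gives observability \cite[Lemma 1.10]{AAL}. The lower bound on the total time holds for all our strings, as one expects from Landau's density theorem \cite{Landau}.

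\begin{proposition}\label{p:total}
If a string is $\F$-observable, then $|\F|\ge2\pi$.
\end{proposition}

We ask whether the dependence on placement is equally unavoidable. \emph{Does a universal string exist, and how smooth can it be?}

\subsection{Continuous strings}
The next two theorems answer both questions.

\begin{theorem}\label{t:holder}
For every $\eps>0$ there is a universal string $b\in C^{1/2}[0,\pi]$ with $\|b\|_{C^{1/2}}<\eps$. It also satisfies the direct inequality: for every schedule, the left side of \eqref{obs} is at most $C_\F E_0$.
\end{theorem}

\begin{theorem}\label{t:cover}
Let $b$ be continuous, and assume that
\begin{equation}\label{quad}
\int_0^{\pi-h}|b(x+h)-b(x)|^2dx=o(h)\qquad\text{as }h\searrow0 .
\end{equation}
If the string is $\F$-observable, then \eqref{cover} holds. In particular, the string is not universal.
\end{theorem}

Assumption \eqref{quad} holds if $b$ has modulus of continuity $o(h^{1/2})$, so the modulus in Theorem \ref{t:holder} is the best possible. It also holds for every continuous function of bounded variation.

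\subsection{Strings of bounded variation}
When jumps are allowed, universality is generic. Let $BV$ be the Banach space of real functions of bounded variation on $[0,\pi]$, with norm $\|b\|_\infty+\Var b$.

\begin{theorem}\label{t:BV}
The universal strings form a dense $G_\delta$ subset of $BV$. Moreover, if $b^*\in BV$ is universal and $b\in BV$ is arbitrary, then $(1-s)b+sb^*$ is universal for almost every $s\in[0,1]$.
\end{theorem}

The direct inequality holds throughout $BV$. For the universal strings of Theorems \ref{t:holder} and \ref{t:BV}, \eqref{obs} therefore extends to all solutions of finite energy. By duality \cite{KL}, these strings are exactly controllable by $L^2$ Dirichlet controls acting only during a prescribed schedule of positive times with $|\F|>2\pi$.

\begin{remark}
The closest earlier results concern exponential systems. Olevskii and Ulanovskii \cite{OU} constructed small perturbations of $\Z$ whose exponentials form a Riesz sequence on every bounded open set of measure greater than $2\pi$. Matei and Meyer \cite{MM} obtained universal sets from quasicrystals. The word ``universal'', and the idea of treating countably many sets by successive small perturbations, come from \cite{OU}. In those works the frequencies are chosen freely. Here they, and the amplitudes at both endpoints, must come from one coefficient of prescribed regularity. Controllability was used to construct Riesz bases on two intervals in \cite{ABM}.
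\end{remark}

\begin{remark}
For a single long time interval, observability holds for densities of bounded variation \cite{FZ} or of Zygmund class \cite{FaZ}, and it can fail for H\"older densities \cite{CZ}. Theorem \ref{t:holder} shows that roughness can also help. Time-dependent observation sets are studied in \cite{LLTT} for smooth media and in \cite{HX} for the homogeneous string. The criteria in both papers require the rays to be observed, as \eqref{cover} does. We know of no earlier example of a universal string.
\end{remark}

\paragraph{\textbf{Overview}}
Section \ref{s:prelim} reduces the problem to exponential sums. Section \ref{s:defect} introduces the \emph{defect}, the proportion of modes that a schedule fails to see. We show that a small defect implies observability, and that one string with small defect forces almost every string on a segment ending at it to have small defect. Sections \ref{s:BV} and \ref{s:holder} deduce Theorems \ref{t:BV} and \ref{t:holder}. Section \ref{s:nec} proves Proposition \ref{p:total} and Theorem \ref{t:cover}. Section \ref{s:app} returns to alternation at a constant rate.

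\section{Preliminary results}\label{s:prelim}

We use three facts on a separated real sequence $(\lambda_n)$; see \cite{KL} for the first two. Here $\|c\|$ is the $\ell^2$ norm.
\begin{itemize}
\item[(E1)] On any bounded interval, $\|\sum c_ne^{i\lambda_nt}\|_{L^2}\le C\|c\|$.
\item[(E2)] (Beurling, Kahane.) If the upper uniform density of $(\lambda_n)$ is less than $\tau/\pi$, the reverse inequality holds on every interval of length $2\tau$.
\item[(E3)] If $(\gamma_n)$ is bounded, changing all $\lambda_n$ and $\gamma_n$ by at most $\delta\le1$ changes $\sum c_n\gamma_ne^{i\lambda_nt}$ by $O(\delta\|c\|)$ in $L^2$ of a bounded interval.
\end{itemize}
Fact (E3) follows from (E1) by expanding the perturbing exponential in a power series.

For a bounded measurable function $b$, possibly complex, and $\lambda\in\C$, let $M_b(x,\lambda)$ be the fundamental matrix of
\begin{equation}\label{system}
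w'=-\lambda av,\qquad v'=\lambda w/a,\qquad a=e^{2b},
\end{equation}
with $M_b(0,\lambda)=I$. It has determinant $1$. Let $(w,v)$ be its first column. Differentiation in $x$ verifies that
\begin{equation}\label{wronski}
w\,\partial_\lambda v-v\,\partial_\lambda w=\int_0^x(av^2+w^2/a)\,dx'.
\end{equation}

For a string, the zeros of $v(\pi,\cdot)$ are $\lambda_0=0$ and $\lambda_n=-\lambda_{-n}$, where $\lambda_1^2<\lambda_2^2<\cdots$ are the Dirichlet eigenvalues. Weyl's law $\lambda_n/n\to1$ holds by Dirichlet--Neumann bracketing, since $a$ is a uniform limit of step functions. For $n\ne0$ set
\[
\gamma_n=w(\pi,\lambda_n),\qquad N_n=\int_0^\pi a\,v(x,\lambda_n)^2dx=\int_0^\pi \frac{w(x,\lambda_n)^2}{a}\,dx .
\]
A finite sum of normal modes is $u=\sum_{n\neq0}c_n\lambda_n^{-1}v(x,\lambda_n)e^{i\lambda_nt}$. Its two traces in \eqref{obs} and its energy are
\begin{equation}\label{traces}
f_0(t)=\sum c_ne^{i\lambda_nt},\quad f_\pi(t)=\sum c_n\gamma_ne^{i\lambda_nt},\quad E_0=\sum N_n|c_n|^2 .
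\end{equation}

Call a string \emph{regular} if $M_b$ is bounded on $[0,\pi]\times\R$. In that case $w^2+v^2\asymp1$ there, so $N_n\asymp1$ and $|\gamma_n|\asymp1$. The continuous phase $\vartheta(\lambda)=\arg(w+iv)(\pi,\lambda)$, with $\vartheta(0)=0$, satisfies $\vartheta'\asymp1$ by \eqref{wronski}, and $\vartheta(\lambda_n)=n\pi$. Hence $(\lambda_n)$ is separated, and (E1) gives the direct inequality. Put
\[
\Delta(b,\tilde b)=\sup_{[0,\pi]\times\R}|M_b-M_{\tilde b}| .
\]

\begin{lemma}\label{l:open}
If $b$ is regular and $\F$-observable, then so is every string $\tilde b$ with $\Delta(b,\tilde b)$ sufficiently small.
\end{lemma}

\begin{proof}
The two phases differ uniformly by $O(\Delta)$, so $\tilde\lambda_n-\lambda_n=O(\Delta)$. By variation of constants, $\partial_\lambda M_b$ is bounded for real $\lambda$, so $\tilde\gamma_n-\gamma_n=O(\Delta)$. Now apply (E3).
\end{proof}

A sequence $(z_k)_{k\ge1}$ has \emph{uniform mean} $z$ if its averages over $W$ consecutive indices tend to $z$ as $W\to\infty$, uniformly in the starting index. Let $\A$ be the closed subspace of $\ell^\infty$ spanned by the sequences $e^{i(\alpha k^2+\beta k)}$, $\alpha,\beta\in\R$, and by the bounded sequences whose modulus has uniform mean zero. It is a unital $C^*$-subalgebra, hence closed under inversion in $\ell^\infty$, and it is invariant under shifts. By Weyl's equidistribution theorem, each of its elements has a uniform mean. By Wiener's lemma, which is uniform in the starting index, it contains the Fourier coefficients of every finite measure on the circle.

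\begin{definition}
A real vector space $V$ of strings is \emph{admissible} if, for all $b,\tilde b\in V$:
\begin{itemize}
\item[(A1)] $M_{b+s\tilde b}(x,k+\mu)$ is bounded for $x\in[0,\pi]$, $k\in\Z$ and $(s,\mu)$ in any compact subset of $\C^2$;
\item[(A2)] for all $s,\mu\in\C$, the entries of $(M_{b+s\tilde b}(\pi,k+\mu))_{k\ge1}$ belong to $\A$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:analytic}
Let $V$ be admissible. Every $b\in V$ is regular, and its sequences $(\lambda_n-n)_{n\ge1}$ and $(\gamma_n)_{n\ge1}$ belong to $\A$. Along a line $b_s=b+s\tilde b$ in $V$, they extend to holomorphic $\A$-valued functions of $s$ near $[0,1]$, and $\Delta(b_s,b)\to0$ as $s\to0$.
\end{lemma}

\begin{proof}
Regularity and the last assertion follow from (A1) and Cauchy's estimates. Let $v_s$ be the function $v$ for $b_s$. By (A1), (A2) and Cauchy's formula, $(v_s(\pi,k+\mu))_{k\ge1}$ is an entire power series in $(s,\mu)$ with coefficients in $\A$. Hence $(s,\delta)\mapsto(v_s(\pi,k+\delta_k))_k$ is holomorphic on $\C\times\ell^\infty$ and maps $\C\times\A$ into $\A$. The same holds for $w$.

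For real $s$ in a bounded set, \eqref{wronski} gives $|\partial_\lambda v_s(\pi,\lambda_k)|=2N_k/|\gamma_k|\ge c$, while $\partial_sv_s(\pi,\lambda)$ is bounded for real $\lambda$. Thus the functions $\lambda_k(s)$ are Lipschitz, uniformly in $k$, and the set of real $s$ with $(\lambda_k(s)-k)_k\in\A$ is closed. By the implicit function theorem, in $\ell^\infty$ and in $\A$, it is also open, and the dependence on $s$ is holomorphic near each of its points. Apply this first to the line from $0$, where $\lambda_k=k$, to $b$, and then to the line $b_s$. Finally, $\gamma_k=w_s(\pi,\lambda_k)$.
\end{proof}

\section{The defect of a string}\label{s:defect}

In this section $V$ is an admissible space. A \emph{weight} is a nonzero pair $\chi=(\chi_0,\chi_\pi)$ of nonnegative functions in $C_c^\infty(\R)$. It is \emph{supported in $\F$} if $\supp\chi_j\subset F_j$ for $j=0,\pi$. For $b\in V$, the quadratic form $\int(\chi_0|f_0|^2+\chi_\pi|f_\pi|^2)$ has the matrix
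\begin{equation}\label{gram}
G_{mn}=\int(\chi_0+\gamma_m\gamma_n\chi_\pi)e^{i(\lambda_n-\lambda_m)t}dt,\qquad |G_{mn}|\le \frac{C}{(1+|m-n|)^{4}} .
\end{equation}
We write $G_S$ for its restriction to a set $S$ of indices. By the Schur test, deleting entries with $|m-n|\ge R$ from a matrix with this decay changes it by $O(R^{-3})$ in norm.

Restrict $G$ to positive indices. Its diagonals belong to $\A$, and so does the main diagonal of each power $G^q$. If $I\subset\N$ is an interval of length $W$, approximation by band matrices gives
\[
\operatorname{tr}(G_I^q)=\sum_{n\in I}(G^q)_{nn}+o(W),
\]
uniformly in the position of $I$. So the normalized eigenvalue distributions of the matrices $G_I$ converge weakly to a probability measure $\nu$, uniformly in the position of $I$. The \emph{defect} is
\[
\kappa(b,\chi)=\nu(\{0\}).
\]
By eigenvalue interlacing,
\begin{equation}\label{interlace}
\kappa(b,\chi)\le1-\varrho\quad\text{if $G_S\ge c>0$ for a set $S\subset\N$ of density $\varrho$.}
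\end{equation}

\begin{lemma}\label{l:small}
Let $\chi$ be a weight supported in $\F$. There is $\eta>0$, depending only on $\chi$ and $\F$, such that every $b\in V$ with $\kappa(b,\chi)<\eta$ is $\F$-observable.
\end{lemma}

\begin{proof}
Choose $\tau\in(0,1)$ with $\supp\chi_j+[-2\tau,2\tau]\subset F_j$, and let $\eta=\tau/(4\pi)$.

\textbf{Step 1.} We find a large set of indices on which $G$ is bounded below. Choose $\eps>0$ with $\nu([0,\eps])<\eta$, and split $\N$ into intervals $I$ of a large length $W$. Each $G_I$ has $r\ge(1-\eta)W$ eigenvalues above $\eps$. Hence $G_I\ge\eps U^*U$ for an $r\times W$ matrix $U$ with orthonormal rows.

Select $r$ columns of $U$ whose matrix $U_0$ has determinant of maximal modulus. By Cramer's rule, $U=U_0K$ with $|K_{ij}|\le1$. Thus $\|U_0^{-1}\|=\|KU^*\|\le W$, and $G\ge\eps W^{-2}$ on the selected indices of $I$.

Discard the first $\lceil\eta W\rceil$ indices of every $I$. Let $S$ consist of the remaining selected indices and their negatives. Since $G_{-m,-n}=\overline{G_{mn}}$,
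\[
G_S\ge\eps W^{-2}-C(\eta W)^{-3}>0
\]
for a sufficiently large $W$, which we now fix. Let $S'$ be the set of nonzero integers outside $S$. As $\lambda_n-n$ is bounded, the frequencies indexed by $S'$ have upper uniform density at most $3\eta<\tau/\pi$.

\textbf{Step 2.} We restore the indices in $S'$ by convolution, following Kahane and Haraux (see \cite{KL}). Choose $q\in\N$ with $3\eta+1/q<\tau/\pi$, and apply (E2) to the union of $S'$ with each residue class modulo $q$. The biorthogonal systems provide functions $g_n$, $n\in S$, bounded in $L^2(-\tau,\tau)$, such that $\int g_ne^{i\lambda_mt}dt$ equals $1$ for $m=n$ and $0$ for $m\in S'$.

Given $f_0,f_\pi$ as in \eqref{traces}, put
\[
\phi_{n,j}(t)=\frac1{2\tau}\int_{-\tau}^\tau f_j(t+t')e^{-i\lambda_nt'}dt' .
\]
The pair of functions $\int g_n(t')\phi_{n,j}(t+t')\,dt'$, $j=0,\pi$, again has the form \eqref{traces}. Its coefficients are supported in $S$, and the $n$-th one is $c_n$. Step 1 gives
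\[
|c_n|^2\le C\sum_{j=0,\pi}\int_{\supp\chi_j+[-\tau,\tau]}|\phi_{n,j}|^2dt,\qquad n\in S .
\]
The dual form of (E1) gives $\sum_n|\phi_{n,j}(t)|^2\le C\int_{t-\tau}^{t+\tau}|f_j|^2$. So the left side of \eqref{obs} controls $\sum_{S}|c_n|^2$. By (E1), it then controls the $L^2(F_j)$ norm of the part of $f_j$ indexed by $S'$. One of the sets $F_j$ contains an interval of length $2\tau$, and $|\gamma_n|\asymp1$, so (E2) bounds $\sum_{S'}|c_n|^2$ as well.
\end{proof}

The next lemma uses the subharmonicity of normalized logarithms of determinants, a familiar device for ergodic operators \cite{CS}.

\begin{lemma}\label{l:segment}
Let $b,b^*\in V$, $b_s=(1-s)b+sb^*$, and let $\chi$ be a weight. Then $\kappa(b_s,\chi)\le\kappa(b^*,\chi)$ for almost every $s\in[0,1]$.
\end{lemma}

\begin{proof}
It suffices to fix a rational $r$ with $0<r<1-\kappa(b^*,\chi)$ and to prove that $\kappa(b_s,\chi)\le1-r$ almost everywhere. Let $D_W(s)$ be the sum of the principal minors of order $\lceil rW\rceil$ of the matrix $G_{[1,W]}$ for $b_s$. This is the elementary symmetric function of that order in the eigenvalues.

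By Lemma \ref{l:analytic}, the entries in \eqref{gram} extend holomorphically, with the same decay, to a fixed convex neighbourhood of $[0,1]$. Therefore $|D_W|\le C^W$ there. By the choice of $r$, we have $D_W(1)\ge\eps^W$ for some $\eps>0$ and all large $W$. Jensen's formula and Harnack's inequality then show that, near $[0,1]$, $D_W$ is the product of a monic polynomial of degree $O(W)$ and a function of modulus at least $e^{-CW}$. Consequently
\[
\int_0^1W^{-1}\log|D_W(s)|\,ds\ge-C .
\]
The integrands are uniformly bounded above. By Fatou's lemma, their upper limit is finite for almost every $s$.

Now suppose that $1-\kappa(b_s,\chi)<r'<r$. For each $\delta\in(0,1)$ and large $W$, at most $r'W$ eigenvalues exceed $\delta$. Hence $|D_W(s)|\le C^W\delta^{(r-r')W}$, with $C$ independent of $\delta$, and so $W^{-1}\log|D_W(s)|\to-\infty$. Such values of $s$ form a null set.
\end{proof}

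It remains to produce strings with small defect. For a bounded sequence $d=(d_n)_{n\ge1}$, set
\begin{equation}\label{bd}
b_d(x)=\sum_{n\ge1}\frac{d_n}{n}\cos2nx .
\end{equation}
Given an odd integer $p$, let $\sigma_n$ be the residue of $n$ modulo $p$ lying in $(-p/2,p/2)$. The proof below reduces a periodic pattern to a finite determinant, as is customary for sampling on unions of intervals \cite{BK,OU}.

\begin{lemma}\label{l:seed}
Let $|\F|>2\pi$. There are a weight $\chi$ supported in $\F$, an odd integer $p$ and, for each $\eps\in(0,1]$, an integer $R$, with the following property.

Suppose that $|d_n|\le p$ and $b_d\in V$. Let $S\subset\N$ have density $\varrho$ and be a union of intervals at mutual distances at least $R$. Suppose that on each of these intervals $d_n=\theta\sigma_n$, where $\theta$ depends only on the interval and $\eps\le|\theta|\le1$. Then $\kappa(sb_d,\chi)\le1-\varrho$ for all sufficiently small $s>0$.
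\end{lemma}

\begin{proof}
Let $J_m=[2\pi m/p,2\pi(m+1)/p]$ for $0\le m<p$. Assign the cell $J_m+\pi l$ to the endpoint $0$ if $l$ is even, and to the endpoint $\pi$ if $l$ is odd. Since $|\F|>2\pi$, for a large odd $p$ we can select $p$ cells, each contained in the set $F_j$ of its endpoint. Write them as $J_m+\pi l$, $l\in L_m$, where $\sum_m|L_m|=p$. Choose smooth functions $\omega_m\ge\mathbf 1_{J_m}$ supported very close to $J_m$. Summing their translates over the selected cells defines a weight $\chi$ supported in $\F$.

The string $sb_d$ is symmetric about $\pi/2$, so $\gamma_n=(-1)^n$. The first variation of the Rayleigh quotient at $s=0$ is
\[
\partial_s\lambda_n^2=\frac{4n^2}{\pi}\int_0^\pi b_d\cos2nx\,dx=2nd_n .
\]
By Lemma \ref{l:analytic}, $\lambda_n-n=sd_n+O(s^2)$ uniformly in $n\ge1$. For $c$ supported in $\N$,
\[
\langle Gc,c\rangle=\sum_m\sum_{l\in L_m}\int\omega_m(t)\Big|\sum_nc_ne^{i\pi l(\lambda_n-n)}e^{i\lambda_nt}\Big|^2dt .
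\]
Take the divided difference of $l\mapsto e^{i\pi l(\lambda_n-n)}$ at $j+1$ points of $L_m$, and multiply it by $j!\,(i\pi s)^{-j}$. The result is $d_n^j+O(s)$. By (E3) it follows that
\begin{equation}\label{limitform}
Q_d(c):=\sum_m\sum_{j=0}^{|L_m|-1}\int\omega_m\Big|\sum_nc_nd_n^je^{int}\Big|^2dt\le C_s\langle Gc,c\rangle+Cs^2\|c\|^2,
\end{equation}
where $C$ does not depend on $s$.

We first bound $Q_\sigma$ from below. Put $\zeta=e^{2\pi i/p}$ and $h_r(t)=\sum_{\sigma_n=r}c_ne^{int}$ for $|r|<p/2$. Then
\[
Q_\sigma(c)\ge\int_{J_0}\sum_{m,j}\Big|\sum_rr^j\zeta^{mr}h_r(t)\Big|^2dt .
\]
The $p\times p$ matrix $(r^j\zeta^{mr})$ is invertible. Indeed, a null vector $(x_r)$ gives a Laurent polynomial $\sum x_rz^r$ with $p$ consecutive exponents and a zero of order at least $|L_m|$ at each $\zeta^m$. It has $p$ zeros in $\C\setminus\{0\}$, so it vanishes identically. Since $\sum_r\int_{J_0}|h_r|^2=(2\pi/p)\|c\|^2$, we obtain $Q_\sigma(c)\ge q_0\|c\|^2$ with $q_0>0$.

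On each interval of $S$ we thus have $Q_d\ge q_0\eps^{2p}$. The matrix of $Q_d$ has the decay \eqref{gram}, uniformly for $|d_n|\le p$. For large $R$ we get $Q_d\ge q_0\eps^{2p}/2$ on all of $S$. Now \eqref{limitform} bounds $G_S$ from below for small $s>0$, and \eqref{interlace} applies.
\end{proof}

\section{Bounded variation case}\label{s:BV}

For smooth complex $b$, the unknowns $y_\pm=e^{-b}w\pm ie^bv$ turn \eqref{system} into
\begin{equation}\label{dirac}
y_\pm'=\pm i\lambda y_\pm-b'y_\mp .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:BV}]
Iterate Duhamel's formula in \eqref{dirac}. The term of order $q$ in $b'$ is, as a function of $\lambda$, the Fourier transform of a measure on $[-x,x]$ of mass at most $(\Var b)^q/q!$. So each entry of $M_b(x,\cdot)$ is the Fourier transform of a measure on $[-\pi,\pi]$ of mass at most $C\exp(2\|b\|_\infty+\Var b)$. By mollification and weak compactness, this remains true for every complex $b$ of bounded variation. Hence $BV$ is admissible. Cauchy's estimates also give $\Delta(b,\tilde b)\le C\|b-\tilde b\|_{BV}$ on bounded sets. By Lemma \ref{l:open}, the $\F$-observable strings form an open subset of $BV$.

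Let $|\F|>2\pi$, and take $\chi$ and $p$ from Lemma \ref{l:seed}. The sequence $\sigma$ is odd and periodic, so it is a combination of the sequences $\sin(2\pi mn/p)$. Hence $b_\sigma$ is a step function. Lemma \ref{l:seed}, with $d=\sigma$ and $S=\N$, gives a multiple of $b_\sigma$ with defect zero. By Lemmas \ref{l:segment} and \ref{l:small}, almost every point of the segment joining it to any $b\in BV$ is $\F$-observable. Our open set is therefore dense.

A string is universal exactly when it is observable for the countably many schedules with rational endpoints and $|\F|>2\pi$. Baire's theorem proves the first assertion.

Finally, let $b^*$ be universal. For each such schedule, choose a weight $\chi$ supported in it and at least $1$ on a smaller schedule of total length above $2\pi$. Then $\kappa(b^*,\chi)=0$, and Lemmas \ref{l:segment} and \ref{l:small} prove the second assertion.
\end{proof}

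\section{H\"older case}\label{s:holder}

Lemma \ref{l:seed} needs coefficients $d_n$ that do not decay, and periodic ones produce jumps in \eqref{bd}. We avoid the jumps by using quadratic phases. Let $\mathcal D$ be the space of real sequences that are finite complex linear combinations of
\begin{equation}\label{phases}
\exp\big(2\pi i(\sqrt2\,(r_1n^2+r_2n)+r_3n)\big),\qquad r_1,r_2,r_3\in\mathbb Q,\quad r_1\ne0,
\end{equation}
and let $V_H=\{b_d:d\in\mathcal D\}$.

\begin{lemma}\label{l:rough}
The space $V_H$ is contained in $C^{1/2}[0,\pi]$ and is admissible.
\end{lemma}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem \ref{t:holder}]
Give the set of regular strings of class $C^{1/2}$ the metric $\|b-\tilde b\|_{C^{1/2}}+\Delta(b,\tilde b)$. It is complete, because uniform convergence of $b$ implies pointwise convergence of $M_b$. Let $X$ be the closure of $V_H$ in this space. For each schedule $\F$, the $\F$-observable strings are open in $X$ by Lemma \ref{l:open}. We show that they are dense when $|\F|>2\pi$.

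Take $\chi,p$ from Lemma \ref{l:seed} and $\eta$ from Lemma \ref{l:small}. For $B\in\N$ put
\[
d_n=\sigma_n\cos\big(2\pi\sqrt2\,\lfloor n/B\rfloor^2\big).
\]
Splitting into residue classes modulo $pB$ shows that $d\in\mathcal D$. Given $\eps$, the corresponding $R$, and $B>R$, let $S$ be the union of the intervals $[mB+R,(m+1)B)$ for which $|\cos(2\pi\sqrt2\,m^2)|\ge\eps$. By Weyl's theorem, $S$ has density
\[
(1-R/B)\big(1-\tfrac2\pi\arcsin\eps\big).
\]
This exceeds $1-\eta$ if we choose first $\eps$ small and then $B$ large. So Lemma \ref{l:seed} provides $b^*\in V_H$ with $\kappa(b^*,\chi)<\eta$.

For any $b\in V_H$, Lemmas \ref{l:segment} and \ref{l:small} show that $(1-s)b+sb^*$ is $\F$-observable for almost every $s\in[0,1]$. By Lemma \ref{l:analytic}, these strings tend to $b$ in $X$ as $s\to0$. This proves density.

Baire's theorem, applied to the schedules with rational endpoints, shows that the universal strings are dense in $X$. In particular, there are universal strings arbitrarily close to $0$. They are regular, so they satisfy the direct inequality.
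\end{proof}

The difficulty in Lemma \ref{l:rough} is that a $C^{1/2}$ bound alone does not control \eqref{dirac} uniformly in $\lambda$. As in the theory of rough paths \cite{Lyons}, one also needs the second iterated integrals. Step 3 below is Davie's argument \cite{Davie} for a linear equation.

\begin{proof}[Proof of Lemma \ref{l:rough}]
Let $d=d^0+sd^1$ with $d^0,d^1\in\mathcal D$. Extend it to $\Z$ by $d_{-n}=-d_n$, and put $b=b_d$. Let $(s,\mu)$ range over a compact subset of $\C^2$. Constants $C$ may depend on this set and on $d^0,d^1$, but not on the integers $k$ and $J$ introduced below.

\textbf{Step 1.} We record two arithmetic estimates. Hardy and Littlewood \cite{HL} proved that if $\alpha$ is irrational with bounded partial quotients, then $|\sum_{n\in I}e^{2\pi i(\alpha n^2+\beta n)}|\le C_\alpha|I|^{1/2}$ for all real $\beta$ and all integer intervals $I$. This applies to the nonzero rational multiples of $\sqrt2$. Hence
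\begin{equation}\label{flat}
\Big|\sum_{n\in I}d_ne^{inx}\Big|\le C|I|^{1/2},\qquad x\in\R .
\end{equation}
By partial summation, the $j$-th dyadic block of \eqref{bd} is $O(2^{-j/2})$ and its derivative is $O(2^{j/2})$. Thus the series converges uniformly and $b\in C^{1/2}$.

We claim next that there are uniformly bounded numbers $\rho(m)$, $m\in\Z$, such that
\begin{equation}\label{corr}
\Big|\sum_{n\in I}\big(d_nd_{n-m}-\rho(m)\big)\Big|\le C(|I|^{1/2}+|m|)
\end{equation}
for every interval $I\subset\Z$. For $n>|m|$, expand the product using \eqref{phases}. The terms with a nonzero quadratic phase obey the Hardy--Littlewood bound. The others are bounded multiples of $e^{2\pi i\beta n}$, where $\beta=\sqrt2(rm+r')+r''$ and $r,r',r''$ belong to a fixed finite set of rationals. If $\beta\in\Z$, the term contributes to $\rho(m)$. Otherwise Liouville's inequality gives $\operatorname{dist}(\beta,\Z)\ge c/(1+|m|)$, and the geometric sum is $O(1+|m|)$.

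Thus $\rho(m)$ is the mean of $d_nd_{n-m}$ as $n\to+\infty$, and a shift of the index shows that $\rho(-m)=\rho(m)$. For $n<-|m|$ we have $d_nd_{n-m}=d_{|n|}d_{|n|+m}$, so the same number $\rho(m)$ works there. The remaining indices number $O(1+|m|)$, which proves \eqref{corr}.

\textbf{Step 2.} We estimate iterated integrals. Let $\lambda=k+\mu$ and $Y_\pm=e^{\mp ikx}y_\pm$. Formally $b'=i\sum_{n\in\Z}d_ne^{2inx}$, and \eqref{dirac} becomes $Y'=AY$ with
\begin{equation}\label{matrixA}
A=\begin{pmatrix}i\mu&0\\0&-i\mu\end{pmatrix}+\sum_{n\in\Z}d_{k+n}\begin{pmatrix}0&-ie^{2inx}\\ ie^{-2inx}&0\end{pmatrix}.
\end{equation}
We work with finite truncations of this series and pass to the limit in Step 4. Let $A_0$ be its constant part. For $j\ge1$, let $A_j$ be the sum over $B_j=\{2^{j-1}\le|n|<2^j\}$. Choose the primitives $P_0=xA_0$ and
\[
P_j=-\sum_{n\in B_j}\frac{d_{k+n}}{2n}\begin{pmatrix}0&e^{2inx}\\ e^{-2inx}&0\end{pmatrix}.
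\]
By \eqref{flat}, $|A_j|\le C2^{j/2}$ and $|P_j|\le C2^{-j/2}$. For an interval $[x,y]\subset[0,\pi]$ of length $h$, put
\[
X_j=\int_x^yA_j,\qquad X_{j'j}=\iint_{x<z<z'<y}A_{j'}(z')A_j(z)\,dz\,dz' .
\]
Clearly $|X_j|\le C\min(2^{j/2}h,2^{-j/2})$. We claim that
\begin{equation}\label{area}
|X_{j'j}|\le C\min\big(h,2^{-\max(j,j')/6}\big).
\end{equation}

Suppose that $j\ge j'$; in the other case one integrates first in $z'$ and argues in the same way. We have
\[
X_{j'j}=\int_x^yA_{j'}P_j-X_{j'}P_j(x).
\]
The function $A_{j'}P_j$ is uniformly bounded, and the last term is $O(\min(h,2^{-j/2}))$. It remains to prove that the integral is $O(2^{-j/6})$. This is immediate for $j'=0$.

For $j'\ge1$, the matrix $A_{j'}P_j$ is diagonal. Up to constant factors, the coefficients of $e^{\mp2imx}$ in its two entries are
\[
\sum_{n\in B_j,\ n-m\in B_{j'}}\frac{d_{k+n}d_{k+n-m}}{n}.
\]
If $j'<j$, this sum has $O(|m|)$ terms, each of size $O(2^{-j})$. If $j'=j$, it differs by $O(|m|)$ such terms from the sum over all of $B_j$. In the latter sum $\rho(m)$ contributes nothing, because $\sum_{B_j}1/n=0$. Partial summation and \eqref{corr} therefore bound the coefficient, in both cases, by $C(1+|m|)2^{-j/2}$.

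Now integrate the Fourier series over $[x,y]$. Use this bound for $|m|\le L$, and the Cauchy--Schwarz and Bessel inequalities for $|m|>L$. We get
\[
\Big|\int_x^yA_{j'}P_j\Big|\le C\big(L2^{-j/2}+L^{-1/2}\big).
\]
The choice $L=2^{j/3}$ proves \eqref{area}. In particular,
\begin{equation}\label{levels}
|X_j|\le Ch^{2/5}2^{-j/10},\qquad|X_{j'j}|\le Ch^{4/5}2^{-\max(j,j')/30}.
\end{equation}

\textbf{Step 3.} Let $\Phi^J(y,x)$ be the propagator of $A^J=\sum_{j\le J}A_j$, and put
\[
\Psi^J(y,x)=I+\sum_{j\le J}X_j+\sum_{j,j'\le J}X_{j'j}.
\]
For adjacent intervals $[x,z]$ and $[z,y]$ of length $h$, the terms of order at most two in $\Psi^J(y,z)\Psi^J(z,x)$ add up to $\Psi^J(y,x)$. The others are $O(h^{6/5})$ by \eqref{levels}. Let $e(h)$ be the supremum of the operator norm of $\Phi^J-\Psi^J$ over intervals of length $h$. Then
\[
e(2h)\le\big(2+C_0h^{2/5}+e(h)\big)e(h)+C_0h^{6/5},
\]
with $C_0$ independent of $k$ and $J$. Choose $h_0\in(0,1)$ so that $C_0h_0^{2/5}+10C_0h_0^{6/5}\le1/10$. If $h\le h_0$ and $e(h)\le10C_0h^{6/5}$, then
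\[
e(2h)\le22C_0h^{6/5}\le10C_0(2h)^{6/5}.
\]
For fixed $k$ and $J$ we have $e(h)=O(h^3)$ as $h\to0$. Induction from small scales gives $e(h)\le10C_0h^{6/5}$ for all $h\le h_0$.

It follows that $\Phi^J$ is bounded on all subintervals of $[0,\pi]$, uniformly in $k$ and $J$. Divide $[0,\pi]$ into $q\ge\pi/h_0$ equal intervals, and let $\Psi^J_1,\dots,\Psi^J_q$ be the corresponding matrices. Write each of them as a propagator plus an error, and expand their product. Products of consecutive propagators are bounded, so
\begin{equation}\label{euler}
|\Phi^J(\pi,0)-\Psi^J_q\cdots\Psi^J_1|\le C\big((1+Cq^{-6/5})^q-1\big)\le C'q^{-1/5}.
\end{equation}

\textbf{Step 4.} Fix $k$ and let $J\to\infty$. Let $b^J$ be the sum of the terms $n<2^J$ in \eqref{bd}. The exact system for this smooth function is \eqref{matrixA} summed over $|k+n|<2^J$. It differs from $A^J$ by at most $2|k|$ terms whose frequencies tend to infinity. This difference is bounded and tends weakly to zero.

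Rewrite $Y'=A^JY$ in the unknowns $(w,v)$, using the change of variables for $b^J$. As $b^J\to b$ uniformly, the coefficients of the resulting system are bounded and converge weakly to those of \eqref{system}. By the Arzel\`a--Ascoli theorem and uniqueness, its solutions converge uniformly. Therefore
\[
M_b(x,k+\mu)=\lim_{J\to\infty}H(x)^{-1}\Phi^J(x,0)H(0),
\]
where $H(x)$ is the matrix of $(w,v)\mapsto\big(e^{\mp ikx}(e^{-b}w\pm ie^bv)\big)$. This proves (A1).

The entries of $\Psi^J_m$ are polynomials in finitely many $d_{k+n}$, with coefficients independent of $k$. As sequences in $k\ge1$ they belong to $\A$, and by \eqref{levels} they converge uniformly in $k$ as $J\to\infty$. Let $J\to\infty$ and then $q\to\infty$ in \eqref{euler}. This shows that the entries of $\lim_J\Phi^J(\pi,0)$ belong to $\A$. Since $H(\pi)$ depends on $k$ only through $(-1)^k$, (A2) follows.
\end{proof}

\section{Necessary conditions}\label{s:nec}

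In this section the string need not be regular. Put $N_0=\int_0^\pi dx/a$. The functions $w_n=N_n^{-1/2}w(\cdot,\lambda_n)$, $n\ge0$, are the normalized Neumann eigenfunctions of $w\mapsto-a(w'/a)'$ in $L^2(dx/a)$. Write
\[
\alpha_n=w_n(0)=N_n^{-1/2},\qquad\beta_n=w_n(\pi)=\gamma_n\alpha_n .
\]
For $\xi\ge1$, the Green function
\[
g_\xi(x,y)=\sum_{n\ge0}\frac{w_n(x)w_n(y)}{\lambda_n^2+\xi^2}
\]
is the reproducing kernel of $H^1(0,\pi)$ with the form $\int(|\phi'|^2+\xi^2|\phi|^2)/a$. The Sobolev inequality gives $g_\xi(x,x)\le C/\xi$. Taking $\xi=L$ and using Weyl's law, we obtain
\begin{equation}\label{localweyl}
\sum_{0\le n\le L}(\alpha_n^2+\beta_n^2)\le CL .
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:total}]
Let $\Theta:\C^{2L}\to L^2(F_0)\oplus L^2(F_\pi)$ send the standard basis to the vectors $(\alpha_{|n|}e^{i\lambda_nt},\beta_{|n|}e^{i\lambda_nt})$, $0<|n|\le L$. By \eqref{obs}, $\Theta$ is bounded below uniformly in $L$.

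Fix $\eps>0$. On each component of $F_0$ and $F_\pi$, project onto the Fourier modes of that interval with frequency at most $(1+\eps)L$ in modulus. The resulting projection $\Pi$ has rank $(1+\eps)L|\F|/\pi+O(1)$. For large $L$, the part of each $e^{i\lambda_nt}$ that is discarded has squared norm $O(1/(\eps L))$. By \eqref{localweyl}, the Hilbert--Schmidt norm of $(I-\Pi)\Theta$ stays bounded as $L\to\infty$.

This operator is bounded below on the kernel of $\Pi\Theta$, so that kernel has bounded dimension. Hence $2L\le(1+\eps)L|\F|/\pi+O(1)$. Let $L\to\infty$ and then $\eps\to0$.
\end{proof}

The proof of \eqref{cover} in \cite{AAL} rests on the identity $u_x(\pi,t)=u_x(0,t-\pi)$. Under \eqref{quad}, this identity survives on average over the modes.

\begin{lemma}\label{l:ballistic}
If $b$ is continuous and satisfies \eqref{quad}, then
\[
\sum_{0\le n\le L}\Big|\frac{\alpha_ne^{i\pi\lambda_n}}{\sqrt{a(0)}}-\frac{\beta_n}{\sqrt{a(\pi)}}\Big|^2=o(L).
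\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\varphi'=\xi a\psi$ and $\psi'=\xi\varphi/a$, with $\varphi(0)=1$ and $\psi(0)=0$. We claim that, as $\xi\to\infty$,
\begin{equation}\label{asym}
\frac{\varphi(\pi)}{\psi(\pi)}\to a(\pi),\qquad e^{-2\pi\xi}\varphi(\pi)\psi(\pi)\to\frac1{4a(0)} .
\end{equation}
For $x>0$ the function $\theta=\log(\varphi/\psi)$ satisfies
\[
\theta'=-2\xi\sinh(\theta-2b),\qquad(\log\varphi\psi)'=2\xi\cosh(\theta-2b).
\]
Fix $R\ge1$ and let $x_0=R/\xi$. By rescaling and the continuity of $a$ at $0$, we have $\varphi(x_0)\to\cosh R$ and $a(0)\psi(x_0)\to\sinh R$. The first equation drives $\theta$ towards $2b$. So for large $\xi$, $\theta$ is bounded on $[x_0,\pi]$ by a constant independent of $R$ and $\xi$.

On this interval put $\ell(x)=2\xi\int_{x-1/\xi}^xb$ and $z=\theta-\ell$. Assumption \eqref{quad} gives
\[
\int_{x_0}^\pi\big(\xi^2|\ell-2b|^2+|\ell'|^2\big)=o(\xi).
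\]
Hence $z'=-2\xi\sinh z+r$ with $\int r^2=o(\xi)$, and $(z^2)'\le-3\xi z^2+r^2/\xi$. Integration yields
\[
z(\pi)^2+3\xi\int_{x_0}^\pi z^2\le(\log\coth R)^2+o(1).
\]
Thus both $|\theta(\pi)-2b(\pi)|^2$ and $\xi\int_{x_0}^\pi(\cosh(\theta-2b)-1)$ are at most $C(\log\coth R)^2+o(1)$. Integrate the second equation from $x_0$ to $\pi$, let $\xi\to\infty$, and then let $R\to\infty$. This proves \eqref{asym}.

\textbf{Step 2.} We have $g_\xi(x,\pi)=\varphi(x)/(\xi\psi(\pi))$. By \eqref{asym}, and by the same argument for the reflected string,
\begin{equation}\label{green}
\frac{\xi g_\xi(0,0)}{a(0)}\to1,\qquad\frac{\xi g_\xi(\pi,\pi)}{a(\pi)}\to1,\qquad\frac{\xi\cosh(\pi\xi)\,g_\xi(0,\pi)}{\sqrt{a(0)a(\pi)}}\to1 .
\end{equation}
Let $U$ solve $U_{tt}=a(U_x/a)_x$ with Neumann conditions and initial data $(g_\xi(\cdot,\pi),0)$. The function $\cosh(\xi t)g_\xi(x,\pi)$ solves the same equation, with the same data and the same condition at $x=0$. The propagation speed is $1$, so the two functions agree for $x+|t|<\pi$. Both are continuous in $t$ with values in $H^1$, so they also agree at $x=0$, $t=\pi$. That is,
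\[
\sum_{n\ge0}\frac{\alpha_n\beta_n\cos\pi\lambda_n}{\lambda_n^2+\xi^2}=\cosh(\pi\xi)\,g_\xi(0,\pi).
\]
Expanding the square and using \eqref{green}, we find
\[
\sum_{n\ge0}\frac{\xi}{\lambda_n^2+\xi^2}\Big|\frac{\alpha_ne^{i\pi\lambda_n}}{\sqrt{a(0)}}-\frac{\beta_n}{\sqrt{a(\pi)}}\Big|^2\to1+1-2=0 .
\]
Take $\xi=L$ and keep the terms with $n\le L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cover}]
By Lemma \ref{l:ballistic}, the summand there tends to zero along a set $Z\subset\N$ of density one. Inequality \eqref{obs}, applied to single modes, gives $\alpha_n^2+\beta_n^2\ge c$. So $\alpha_n$ is bounded below on $Z$, and $\gamma_n-\Gamma e^{i\pi\lambda_n}\to0$ along $Z$, where $\Gamma=\sqrt{a(\pi)/a(0)}$. Since $\gamma_n$ is real, there are integers $k_n$ such that
\begin{equation}\label{nearint}
\lambda_n-k_n\to0,\qquad\gamma_n-(-1)^{k_n}\Gamma\to0\qquad(n\in Z).
\end{equation}

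Fix a large $K$, and let $Z_L=\{n\in Z:L<n\le2L,\ \alpha_n^2\le K\}$. The constants $c,C$ below do not depend on $K$, and $o(1)$ refers to $L\to\infty$. By \eqref{localweyl}, $|Z_L|\ge(1-C/K-o(1))L$.

For large $L$ the integers $k_n$, $n\in Z_L$, are distinct. Otherwise, by \eqref{nearint}, a difference of two modes would have energy at least $2/K$ and observation $o(1)$. Since $k_n/n\to1$, the set of these integers differs from $(L,2L]\cap\Z$ by at most $(C/K+o(1))L$ elements.

Suppose that \eqref{cover} fails. The image of $F_0\cup(F_\pi-\pi)$ modulo $2\pi$ is a finite union of arcs, so some point $t_0$ lies outside its closure. The sums $\sum_{L<k\le2L}e^{ik(t-t_0)}$ are then bounded on $F_0\cup(F_\pi-\pi)$, uniformly in $L$.

Take $c_n=e^{-ik_nt_0}$ for $n\in Z_L$, and $c_n=0$ otherwise. By \eqref{nearint}, (E3) and Parseval's identity, the left side of \eqref{obs} is at most $(C/K+o(1))L$. On the other hand, the Cauchy--Schwarz inequality and \eqref{localweyl} give
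\[
E_0=\sum_{n\in Z_L}\alpha_n^{-2}\ge\frac{|Z_L|^2}{\sum_{n\in Z_L}\alpha_n^2}\ge cL .
\]
For large $K$ this contradicts \eqref{obs}.
\end{proof}

\section{Applications and future directions}\label{s:app}

Let $0=t_0<t_1<\cdots$ tend to infinity. During $(t_k,t_{k+1})$, observe the endpoint $0$ if $k$ is even and the endpoint $\pi$ if $k$ is odd. Let $T_{opt}$ be the infimum of the times $T$ for which the part of this schedule in $(0,T)$ gives observability, with $T_{opt}=\infty$ if there is none.

\begin{corollary}
For a universal string, $T_{opt}=2\pi$ for every choice of the switching times. For a continuous string satisfying \eqref{quad}, $T_{opt}=\infty$ when $t_k=kT_0$ and $T_0=\pi/(2n+1)$ with $n\ge0$ an integer.
\end{corollary}

\begin{proof}
The truncated schedule has total length $T$, so the first assertion follows from the definition and Proposition \ref{p:total}. In the second case, both $F_0$ and $F_\pi-\pi$ lie in $(0,T_0)+2T_0\Z$. This set covers only half of the circle, and Theorem \ref{t:cover} applies.
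\end{proof}

For the homogeneous string, the map $T_0\mapsto T_{opt}$ is unbounded and has infinitely many discontinuities \cite[Section 4]{AAL}. A single perturbation of the density, arbitrarily small in $C^{1/2}$ or in $BV$, makes this map constant.

Our proofs use Baire's theorem, so they give neither an explicit universal string nor a value for the constant in \eqref{obs}. It would be useful to know how large that constant can be at a resonant rate $T_0$, in terms of $\|b\|_{C^{1/2}}$ and $T-2\pi$. We make no sufficiency claim for schedules with $|\F|=2\pi$.

\section{Conclusion}

The covering condition of \cite{AAL} remains necessary for every density with modulus of continuity $o(h^{1/2})$. At the H\"older exponent $1/2$ it can disappear: there are strings for which every finite schedule of total length greater than $2\pi$ gives exact observability. Among strings of bounded variation, this property is generic in the sense of Baire.

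\begin{thebibliography}{99}
\bibitem{AAL} A. Agresti, D. Andreucci, P. Loreti, \emph{Alternating and variable controls for the wave equation}, ESAIM Control Optim. Calc. Var.; arXiv:1712.00797.
\bibitem{ABM} S. Avdonin, A. Bulanova, W. Moran, \emph{Construction of sampling and interpolating sequences for multi-band signals. The two-band case}, Int. J. Appl. Math. Comput. Sci. 17 (2007), 143--156.
\bibitem{BK} L. Bezuglaya, V. Katsnelson, \emph{The sampling theorem for functions with limited multi-band spectrum}, Z. Anal. Anwendungen 12 (1993), 511--534.
\bibitem{CZ} C. Castro, E. Zuazua, \emph{Concentration and lack of observability of waves in highly heterogeneous media}, Arch. Ration. Mech. Anal. 164 (2002), 39--72.
\bibitem{CS} W. Craig, B. Simon, \emph{Subharmonicity of the Lyaponov index}, Duke Math. J. 50 (1983), 551--560.
\bibitem{Davie} A. M. Davie, \emph{Differential equations driven by rough paths: an approach via discrete approximation}, Appl. Math. Res. Express (2008), abm009.
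\bibitem{FaZ} F. Fanelli, E. Zuazua, \emph{Weak observability estimates for 1-D wave equations with rough coefficients}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 32 (2015), 245--277.
\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, \emph{On the null controllability of the one-dimensional heat equation with BV coefficients}, Comput. Appl. Math. 21 (2002), 167--190.
\bibitem{HL} G. H. Hardy, J. E. Littlewood, \emph{Some problems of Diophantine approximation II}, Acta Math. 37 (1914), 193--239.
\bibitem{HX} B. Huang, S. Xiang, \emph{Observable symmetry for spacetime observability of wave equations on the interval}, arXiv:2609.27507.
\bibitem{KL} V. Komornik, P. Loreti, \emph{Fourier Series in Control Theory}, Springer, 2005.
\bibitem{Landau} H. J. Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math. 117 (1967), 37--52.
\bibitem{LLTT} J. Le Rousseau, G. Lebeau, P. Terpolilli, E. Tr\'elat, \emph{Geometric control condition for the wave equation with a time-dependent observation domain}, Anal. PDE 10 (2017), 983--1015.
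\bibitem{Lyons} T. Lyons, \emph{Differential equations driven by rough signals}, Rev. Mat. Iberoamericana 14 (1998), 215--310.
\bibitem{MM} B. Matei, Y. Meyer, \emph{Simple quasicrystals are sets of stable sampling}, Complex Var. Elliptic Equ. 55 (2010), 947--964.
\bibitem{OU} A. Olevskii, A. Ulanovskii, \emph{Universal sampling and interpolation of band-limited signals}, Geom. Funct. Anal. 18 (2008), 1029--1052.
\end{thebibliography}

\end{document}
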